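# FINITE COMMUNITIES OF THINKERS AND THE PROGRAM MINIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Schubert described an infinite community of inductive inference machines, all but finitely many of which converge to a minimal program for any programmable function they observe. Here, as in his work, a program for a partial function need only compute an extension of it. The question considered is how short the programs can be if the community is finite. Programs are binary strings on an optimal machine, the function is known to have a program of length at most $n$, and a fixed fraction $p$ of the community must converge to correct programs of length at most $L$. The community may be arbitrarily large and may depend on $n$. With $k=\lfloor 1/p\rfloor$, the least attainable $L$ is found to be of exact order $n^{1-1/k}2^{n/k}$ when $p<1/k$, and $n^{2-2/k}2^{n/k}$ when $p=1/k$. In particular, a correct majority needs programs of length $\Theta(2^n)$, so that the classical method of amalgamation is optimal in this setting. It is also shown that no infinite community can bound both the number of its unsuccessful members and the length of its programs by functions of the minimal length.

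**KEY WORDS AND PHRASES:** function identification, minimal programs, iterated limiting recursion, team inference, amalgamation, intersecting families.

## 1. INTRODUCTION

Schubert [1] proved that a minimal program for a function can be obtained from a list of its argument-value pairs by two applications of Gold's limit operator [2]. He interpreted the double limit by an expanding community of "thinkers" $T_0,T_1,\dots$, each performing a single limit computation. Thinker $T_i$ prefers the shortest program which reproduces the first $i$ pairs and has not been seen to contradict any other. All but finitely many thinkers then settle on a minimal program, although the number of exceptions is not known in advance.

Here the community is required to stop growing. Suppose that the function is known to have a program of length at most $n$. There are then only finitely many candidates, and one might hope that a sufficiently large finite community would behave much like the infinite one. Perhaps most of its members would find nearly minimal programs, or at least one in a hundred would. Let $L_p(n)$ be the least length within which a fraction $p$ of some finite community can be guaranteed to find correct programs. It will be shown that, for binary programs on an optimal machine, fixed $0<p\le 1$, and $k=\lfloor 1/p\rfloor$, the order of $L_p(n)$ is exactly

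$$
B_p(n)=\begin{cases} n^{1-1/k}\,2^{n/k} & \text{if } 1/(k+1)<p<1/k,\\[2pt] n^{2-2/k}\,2^{n/k} & \text{if } p=1/k.\end{cases}
$$

Thus 51 per cent of a community can be held to length of order $2^n$, 50 per cent to order $n2^{n/2}$, and 49 per cent to order $\sqrt n\,2^{n/2}$. No increase in population improves these orders.

The question depends on a convention of [1], also used by Blum and Blum [3]: a program for a partial function may behave in any way outside the domain of the function. This is the appropriate convention when only some inputs ever occur and the observer is not told which. If programs had to compute their functions exactly, only finitely many functions would have programs of length at most $n$, and one thinker with a suitable table could identify minimal programs for all of them.

The closest earlier work concerns identification from a bound on program size. Freivalds and Wiehagen [4] showed that such a bound makes all total recursive functions identifiable in the limit. The standard method is *amalgamation*, in which all unrefuted candidates are run in parallel; see Brattka [5] for a recent treatment, and Jain and Sharma [6] for related results on functions and languages. Amalgamation applies to partial functions as well. It spends one bit on each candidate, and so gives $L_1(n)=O(2^n)$. Freivalds, Botuscharov and Wiehagen [7] showed that, for total functions and a wide class of numberings, the result can be kept within a small function of the given bound. Schubert [8] related such bounds to the size of representative samples.

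The integer $\lfloor 1/p\rfloor$ is familiar from the work of Pitt [9] and of Pitt and Smith [10]. For total functions, and with no restriction on length, they showed that success with probability or in proportion $p$ is equivalent to success of one machine out of $\lfloor 1/p\rfloor$. I know of no earlier exponential lower bound for $L_p(n)$, and of no earlier upper bound below the order $2^n$.

The upper bounds are proved first, by amalgamating samples of the candidates. The lower bounds must allow for arbitrary programs, which need not resemble amalgams. An estimate for intersecting families shows that, on suitable data, every program of length at most $L$ depends for its correctness on a set of at most $L+2$ candidates. This reduces the problem to a finite game. The same reduction determines the length needed when one thinker out of $K$ must succeed, and yields the result on infinite communities.

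## 2. COMMUNITIES AND AMALGAMS

Programs are binary strings, and $|q|$ is the length of $q$. A fixed machine $M$ computes the partial number-theoretic function $\phi_q$ with program $q$. It is assumed throughout that $M$ is *optimal*. This means that for every partial recursive function $\psi(u,x)$ of a string $u$ and a number $x$ there are a total recursive $\tau$ and a constant $c$ such that $\phi_{\tau(u)}(x)\simeq\psi(u,x)$ and $|\tau(u)|\le |u|+c$. Logarithms are to base 2. Asymptotic statements refer to $n\to\infty$, with constants which may depend on $M$ and $p$.

A string $q$ is a *program for* a partial function $f$ if $f\subseteq\phi_q$. If such a string exists, $f$ is *programmable*, and $\ell(f)$ denotes the least length of a program for it. A *listing* of $f$ is an infinite sequence of pairs and blanks in which the pairs are exactly the elements of $f$.

A *thinker* is a total recursive function from finite sequences of pairs and blanks to programs. Its values on the initial segments of a listing are its *guesses*. It *settles on* $q$ if all but finitely many guesses equal $q$. It *succeeds within* $L$ on a listing of $f$ if it settles on a program for $f$ of length at most $L$.

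A *finite community* is a sequence of $K\ge1$ thinkers, not necessarily distinct. The quantity $L_p(n)$ is the least $L$ for which some finite community has the following property: on every listing of every $f$ with $\ell(f)\le n$, at least $pK$ of its $K$ members succeed within $L$. The successful members need not agree, and nothing is required of the others. The community need not depend effectively on $n$, although those constructed below do.

**Theorem 1.** For every fixed $0<p\le1$, $L_p(n)=O(B_p(n))$.

**Proof.** Let $N=2^{n+1}$, and let $P$ consist of the first $N$ programs in length-lexicographic order. Given a listing of $f$ with $\ell(f)\le n$, define:

- $U$, the set of $q\in P$ which never halt with a wrong value on an argument in the domain of $f$;
- $V_i$, the set of $q\in U$ which reproduce all pairs among the first $i$ entries;
- $C$, the set of programs for $f$ in $P$, and $m=|C|\ge1$.

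Then $U=V_0\supseteq V_1\supseteq\cdots$, and $V_i=C$ for large $i$. Inspecting $s$ entries and running each computation for $s$ steps gives approximations $U^s$ and $V_i^s$. These equal $U$ and $V_i$ for large $s$, when $i$ is fixed.

The *amalgam* of a finite set of programs runs its members in parallel on the given input and returns the first output obtained. If $W\subseteq U$ and $W$ meets $C$, the amalgam of $W$ is a program for $f$. By optimality, any fixed effective coding of the sets $W$ yields amalgams only a constant longer than the codes.

If $k=1$, a single thinker guessing the amalgam of $U^s$ succeeds within $N+O(1)$. Suppose from now on that $k\ge2$. Two kinds of thinker will be used.

A *coarse* thinker identifies $P$ with the field of $N$ elements. Its parameters are a number $1\le r\le N$ and $h$ pairs $(\alpha,\beta)$ of field elements. Its sample consists of the points $\alpha z+\beta$, where $(\alpha,\beta)$ is one of the pairs and $z$ is one of the first $r$ field elements. It guesses the amalgam of the sample points in $U^s$. This set is coded by $n$, the parameters, and one bit per sample point, so the guesses have length $O(h(n+r))$. The thinker succeeds if its sample meets $C$.

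For a random pair $(\alpha,\beta)$ the $r$ points are uniform and pairwise independent, as in [11]. By Chebyshev's inequality they all miss $C$ with probability at most $N/(rm)$. Hence, among all coarse thinkers with given $r$ and $h$, the fraction which fail is at most $(N/(rm))^h$. Also, whatever $m$ may be, the fraction which succeed is at least $1/N$.

A *fine* thinker has as parameters a number $v$ and a list of $r$ positions from $\{1,\dots,v\}$. At time $s$ it finds the least $i\le s$ with $|V_i^s|\le v$, guessing arbitrarily if there is none. It guesses the amalgam of those members of $V_i^s$ which occupy the listed positions when $V_i^s$ is arranged in order. Unoccupied positions are ignored. Naming these members individually gives length $O(rn)$.

If $m\le v$, the guesses stabilize, and the set $V_i$ finally used contains $C$. Among all fine thinkers with given $v$ and $r$, the fraction which fail is then at most $(1-m/v)^r$.

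The number $h$ will be chosen with $2\le h=O(n)$. Put
$$R=\left\lceil (N/(hn))^{1/k}\right\rceil,\qquad v_j=hR^j\quad(1\le j\le k-1),$$
and form $k$ groups.

- Group 1 is the single fine thinker with $v=v_1$ which lists all positions. It is *responsible* when $m\le v_1$.
- Group $j$, for $1<j<k$, consists of all fine thinkers with $v=v_j$ and $r=hR$. It is responsible when $v_{j-1}<m\le v_j$.
- Group $k$ consists of all coarse thinkers with $h$ pairs and $r=\lceil 2N/v_{k-1}\rceil$. It is responsible when $m>v_{k-1}$.

Some group is always responsible, and by the estimates above at most a fraction $2^{-h}$ of that group fails. The programs found have length
$$O\!\left(hRn+N/R^{k-1}\right)=O\!\left((hn)^{1-1/k}N^{1/k}\right).\tag{1}$$
By repeating groups, they can be made to form any prescribed rational proportions of one community.

If $p<1/k$, take equal proportions and a constant $h\ge2$ with $(1-2^{-h})/k\ge p$. Then (1) is $O(B_p(n))$.

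If $p=1/k$, take $\delta=1/(2N)$ and $h=n+3$, so that $2^{-h}=\delta/2$. Give group $k$ the proportion $(1+(k-1)\delta)/k$, and every other group the proportion $(1-\delta)/k$. When group $k$ is responsible, the successful fraction is at least $(1+\delta)(1-\delta/2)/k\ge 1/k$. When another group is responsible, a fraction $1/N=2\delta$ of group $k$ succeeds as well. The total is then at least
$$\frac{(1-\delta)(1-\delta/2)+2\delta}{k}\ge\frac1k .$$
Again (1) is $O(B_p(n))$. ∎

## 3. LOWER BOUNDS

**Definitions.** Let $\theta_0,\theta_1,\dots$ be a standard enumeration of the partial recursive functions of a string and a number, and let $\langle\cdot,\cdot\rangle$ be a recursive pairing bijection. By optimality there are a constant $c_0$ and programs $\pi_u$, one for each string $u$, such that
$$|\pi_u|\le|u|+c_0,\qquad \phi_{\pi_u}(\langle e,y\rangle)\simeq\theta_e(u,y).$$
Since $e$ is part of the input, any finite amount of information can be built into $\theta_e$ without lengthening $\pi_u$.

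Fix $n$ and $L$, and put $b=L+2$. Let $I$ be the set of strings of length at most $n-c_0$, and $Q$ the set of programs of length at most $L$. For $q\in Q$, let $F_q$ be the family of all $A\subseteq I$ such that
$$(\exists x)\,\big[\phi_q(x)=0\ \ \&\ \ (\forall u\in I-A)\ \phi_{\pi_u}(x)=1\big].\tag{2}$$
Informally, $A\in F_q$ if $q$ has somewhere been contradicted by every candidate outside $A$. The family $F_q$ is closed under supersets within $I$. It need not be effectively obtainable from $q$, but it is a finite object.

For a finite ground set, let $\mu$ be the distribution on its subsets in which each element is included independently with probability $1/3$. The first lemma is an estimate of a well-known kind; for a single family it is Frankl's random-walk bound [12]. A proof is included for completeness.

**Lemma 1.** If $t$ is an integer and $|A\cap B|\ge t$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $\mu(\mathcal A)\mu(\mathcal B)\le4^{-t}$.

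**Proof.** Use induction on the ground set. If it is empty, then either $t\le0$ or one family is empty. Otherwise fix an element $z$. Let $\alpha_0$ and $\alpha_1$ be the conditional measures of $\mathcal A$ given that $z$ is absent and present, respectively, and define $\beta_0,\beta_1$ likewise for $\mathcal B$. By induction, $\alpha_0\beta_0$, $\alpha_0\beta_1$ and $\alpha_1\beta_0$ are at most $4^{-t}$, and $\alpha_1\beta_1\le4^{1-t}$.

Put $X=4^{t+1}\alpha_0\beta_0$ and $Y=4^t\alpha_1\beta_1$. Then $X,Y\le4$ and $XY=4(4^t\alpha_0\beta_1)(4^t\alpha_1\beta_0)\le4$. From $(4-X)(4-Y)\ge0$ it follows that $X+Y\le5$. Hence
$$4^t\mu(\mathcal A)\mu(\mathcal B)=\frac{4^t(2\alpha_0+\alpha_1)(2\beta_0+\beta_1)}{9}\le\frac{X+Y+4}{9}\le1.\qquad∎$$

**Lemma 2.** If $|I|\ge400$, there is a set $S\subseteq I$ containing the empty string, with $|S|\ge|I|/4$, such that every $q\in Q$ satisfies at least one of the following:

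(a) $I-S\in F_q$;

(b) there is a set $W_q\subseteq S$ with $|W_q|\le b$ and $S-W_q\notin F_q$.

**Proof.** Let $\mathcal B_q$ be the family of sets $S$ for which both (a) and (b) fail. Take $S,S'\in\mathcal B_q$, not necessarily distinct. Since $I-S'\notin F_q$, its subset $S-(S\cap S')$ is not in $F_q$ either. As (b) fails for $S$, this forces $|S\cap S'|\ge b+1$. By Lemma 1, $\mu(\mathcal B_q)\le2^{-L-3}$. Since $|Q|<2^{L+1}$, the union of the $\mathcal B_q$ has measure less than $1/4$.

By Chebyshev's inequality, the sets with fewer than $|I|/4$ elements have measure at most $32/|I|\le0.08$. The sets containing the empty string have measure $1/3>1/4+0.08$, so one of them is as required. ∎

Assume henceforth that $|I|\ge400$, and fix such an $S$. Note that $|S|\ge2^{n-c_0-2}$. A program $q\in Q$ is *dead* if (a) holds and *live* otherwise. Fix $W_q$ for each live $q$, and let $\mathcal W$ be the family of these sets. It has fewer than $2^b$ members, each of size at most $b$.

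Consider the following game between two players, Proposer and Spoiler. There is a *current set*, initially $S$. Proposer makes at most $K$ *moves*, each naming a member of $\mathcal W$, with repetitions allowed. After each move Spoiler replaces the current set by a nonempty subset of it, possibly the same set. The *score*, initially and after each reply, is the number of moves so far whose sets meet the current set. A strategy for Spoiler is a finite table.

The next lemma makes the thinkers play Proposer's part, in the order in which they settle.

**Lemma 3.** Let $K$ thinkers and a strategy for Spoiler be given. There are a 0-1 valued partial recursive function $f$ with recursive domain, a recursive listing of $f$, and a play following the strategy and ending with a current set $C$, such that:

(i) the moves are the sets $W_q$, one for each thinker which settles on a live $q\in Q$;

(ii) $\pi_u$ is a program for $f$ for every $u\in C$;

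(iii) if $q\in Q$ is a program for $f$, then $q$ is live and $W_q$ meets $C$.

In particular $\ell(f)\le n$, and the number of thinkers which succeed within $L$ is at most the final score.

**Proof.** For each dead $q$ choose a witness $x_q$ to (2) with $A=I-S$. Thus $\phi_q(x_q)=0$, while $\phi_{\pi_u}(x_q)=1$ for every $u\in S$. For any number $e$, let $E_e$ be the sequence consisting of the finitely many pairs $(x_q,1)$, followed by
$$(\langle e,0\rangle,0),\ (\langle e,1\rangle,0),\ (\langle e,2\rangle,0),\ \dots$$
Let $g_j(r)$ be the guess of thinker $j$ after $r$ entries of $E_e$. Let $s_j(r)$ be the least $s\le r$ such that $g_j$ is constant on $[s,r]$. If thinker $j$ settles, there is a number $s_j$ with $s_j(r)=s_j$ for all $r\ge s_j$. Otherwise $s_j(r)\to\infty$.

Order the thinkers which settle on live programs lexicographically by $(s_j,j)$. Let each name the set $W_q$ of its final program $q$, and let Spoiler follow the strategy. This defines a play $\Pi$ satisfying (i). Call its final set $C$.

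For $r\ge y$, define an approximating play $\Pi(y,r)$. It uses those $j$ for which $s_j(r)\le y$ and $g_j(r)$ is a live member of $Q$. They are ordered by $(s_j(r),j)$, and each names $W_{g_j(r)}$. The final set $D(y,r)$ of this play is computable from $e,y,r$. Put $A_y=\bigcup_{r\ge y}D(y,r)$. Then
$$C\subseteq A_y\ \text{ for all } y,\qquad A_y=C\ \text{ for all large } y.\tag{3}$$
For the first assertion, note that when $y$ is fixed and $r$ is large, $\Pi(y,r)$ is an initial part of $\Pi$. For the second, let $s^*$ bound the numbers $s_j$ of all settling thinkers. Take $y\ge s^*$ so large that $s_j(r)>s^*$ for every other thinker and all $r\ge y$. Then $\Pi$ is an initial part of every $\Pi(y,r)$, so that $D(y,r)\subseteq C$.

Now consider the following procedure, which for given $e$ and $y$ assigns values to members of $I$. It has stages $r=y,y+1,\dots$. At stage $r$:

1. Put $A=D(y,y)\cup\dots\cup D(y,r)$, and assign 0 to every member of $A$.
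2. If there is a $q\in Q$ such that $\phi_q(\langle e,y\rangle)=0$ within $r$ steps and $A\notin F_q$, assign 1 to every member of $I-A$ and stop.

No string receives two different values. The procedure is effective in $e$ and $y$, because the families $F_q$, the sets $W_q$, the witnesses and the strategy form a finite table independent of $e$. By the Recursion Theorem [13] there is an $e$ such that $\theta_e(u,y)$ is the value, if any, assigned to $u$ by the procedure for $e$ and $y$. Fix this $e$.

The procedure never stops. For if it stopped on account of $q$ and $A$, then $x=\langle e,y\rangle$ would satisfy (2), giving $A\in F_q$. (This step is a finite analogue of the Rice-Shapiro argument.) Since $A=A_y$ at all late stages, it follows that
$$u\in A_y\ \Rightarrow\ \phi_{\pi_u}(\langle e,y\rangle)=0,\tag{4}$$
$$q\in Q\ \ \&\ \ \phi_q(\langle e,y\rangle)=0\ \Rightarrow\ A_y\in F_q.\tag{5}$$

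By (3), (4) and $C\subseteq S$, each $\pi_u$ with $u\in C$ reproduces every pair of $E_e$. As $C$ is nonempty, $E_e$ lists a function $f$. This function is of the stated kind, and (ii) holds.

Finally, let $q\in Q$ be a program for $f$. It is live, since a dead $q$ is wrong at $x_q$. By (3) and (5), $C\in F_q$. Since $S-W_q\notin F_q$, the set $C$ is not contained in $S-W_q$. This proves (iii). ∎

It remains to analyse the game. Spoiler will descend a random chain of sets, and the expected number of moves needed to keep up the score will be estimated at each level. The first step of the chain also reduces every member of $\mathcal W$ to $O(b/\log b)$ points, which is the source of the factor $n^{1-1/k}$.

Put $d=\lceil8b/\log b\rceil$. Let $Z$ be a finite set of positive integers whose two largest members are $v_0=|S|$ and $v_1\le v_0/\sqrt b$. Write $d(v_0)=b$, and $d(v)=d$ for $v<v_0$. For $v>w$ in $Z$, call a number $\kappa\ge0$ *admissible for* $(v,w)$ if either
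$$\kappa\le1-d(v)w/v-2^{-b},\tag{6}$$
or
$$d(v)\le v/2,\qquad w\le v/4,\qquad \kappa\le2^{-4d(v)w/v}-2^{-b}.\tag{7}$$

**Lemma 4.** Let $b$ exceed a suitable absolute constant, and suppose that Spoiler has no strategy which keeps the score below $pK$. Then there are numbers $a(v)\in[p,1]$, for $v\in Z$, with the following property. Whenever $v\ge v'>w$ are in $Z$, $\kappa$ is admissible for $(v,w)$, and $\kappa'$ is admissible for $(v',w)$,
$$a(w)\ge p+\kappa\,a(v)+\kappa'\,\big(a(v')-a(v)\big).\tag{8}$$
In particular, taking $v'=v$,
$$a(w)\ge p+\kappa\,a(v).\tag{9}$$

**Proof.** Call a $v_1$-element subset of $S$ *thin* if it meets every member of $\mathcal W$ in at most $d$ points. For large $b$, the fraction of $v_1$-element subsets which are not thin is at most
$$2^b\binom bd\left(\frac{v_1}{v_0}\right)^d\le2^b\left(\frac{3\sqrt b}{d}\right)^d\le2^b\,b^{-d/4}\le2^{-b}.$$
Choose a decreasing chain of sets $C(v)$, $v\in Z$, with $|C(v)|=v$, as follows. Let $C(v_0)=S$, let $C(v_1)$ be uniform among the thin sets, and let each later set be uniform among the subsets of its predecessor having the required size.

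Fix $W\in\mathcal W$ and $v>w$, and condition on the chain down to $C(v)$. Then $j=|W\cap C(v)|\le d(v)$. If $v<v_0$, the set $C(w)$ is a uniform $w$-element subset of $C(v)$. If $v=v_0$, its distribution is within $2^{-b}$ of uniform in total variation. A uniform subset misses $W$ with probability at least $1-d(v)w/v$. Under the first two conditions of (7), that probability is
$$\prod_{i<j}\left(1-\frac{w}{v-i}\right)\ge\left(1-\frac{2w}{v}\right)^{d(v)}\ge2^{-4d(v)w/v},$$
since $1-z\ge4^{-z}$ for $0\le z\le1/2$. Thus any number admissible for $(v,w)$ is a lower bound on the conditional probability that $W$ misses $C(w)$.

The game is finite and of perfect information. So the hypothesis gives Proposer a deterministic strategy which brings the score to at least $pK$ against any replies. Let Spoiler oppose it as follows. He keeps a pointer into the chain, initially at $S$. After each move, if at least $pK$ of the moves so far meet the indicated set, he *discards* that set and advances the pointer, repeating the test as often as necessary. His reply is the set at which the pointer stops. The experiment ends when the last set is discarded.

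Every such reply leaves the score below $pK$. Hence all sets of the chain are discarded within $K$ moves. Let $K(v)$ be the number of moves made when $C(v)$ is discarded, and let $a(v)$ be the expectation of $K(v)/K$. Clearly $p\le a(v)\le1$. The number $K(v)$ and the first $K(v)$ moves are determined by the chain down to $C(v)$, since no later set has yet been consulted.

At least $pK$ of the first $K(w)$ moves meet $C(w)$. The expected number of the first $K(v)$ moves which miss $C(w)$ is at least $\kappa\,a(v)K$. Among the next $K(v')-K(v)$ moves, the expected number which miss $C(w)$ is at least $\kappa'(a(v')-a(v))K$. These three collections of moves are disjoint and lie among the first $K(w)$. This gives (8). ∎

**Theorem 2.** For every fixed $0<p\le1$ there is a constant $c>0$ such that the following holds for all large $n$. For every finite community, of any size $K$, there are a 0-1 valued partial recursive $f$ with recursive domain and $\ell(f)\le n$, and a recursive listing of $f$, on which fewer than $pK$ members succeed within $cB_p(n)$. Consequently
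$$L_p(n)=\Theta(B_p(n)).$$

**Proof.** Let $L=\lfloor cB_p(n)\rfloor$. The constant $c$ will be chosen small, and then $n$ large, both independently of $K$. By Lemma 3 it suffices to show that Spoiler can keep the score below $pK$. Suppose that he cannot, so that Lemma 4 applies.

Since $\log b=(1+o(1))n/k$, for large $n$ one has $d\le9kb/n$, and therefore
$$b\,d^{k-1}\le(9k)^{k-1}\,\big(2cB_p(n)\big)^k\,n^{1-k}.\tag{10}$$
Recall also that $v_0=|S|$ is of order $2^n$.

*Case 1: $p<1/k$, or $k=1$.* Here $B_p(n)^k=n^{k-1}2^n$. Choose $\varepsilon>0$ with $(k+1)(p-2\varepsilon)>1$, and put
$$v_{i+1}=\lfloor\varepsilon v_i/d(v_i)\rfloor\qquad(0\le i<k).$$
By (10), a small enough $c$ makes $(\varepsilon/2)^kv_0/(bd^{k-1})\ge1$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, all the $v_i$ are then positive. Also $v_1\le v_0/\sqrt b$.

Take $Z=\{v_0,\dots,v_k\}$. By (6), $1-2\varepsilon$ is admissible for each $(v_i,v_{i+1})$. Thus (9) gives $a(v_{i+1})\ge a(v_i)+p-2\varepsilon$. It follows that $a(v_k)\ge(k+1)(p-2\varepsilon)>1$, a contradiction.

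*Case 2: $p=1/k$ and $k\ge2$.* Here $B_p(n)^k=n^{2k-2}2^n$. Since $kp=1$, Proposer has no moves to spare, and even an exponentially small loss will defeat him. Two interleaved sequences of sizes are used, one to exhaust his moves and the other to carry that loss forward. Put $\gamma=1/(10k^3)$ and
$$v_{i+1}=\lfloor\gamma n\,v_i/d(v_i)\rfloor\quad(0\le i<k),\qquad w_i=\lfloor v_i\,b^{-i/k}\rfloor\quad(0\le i\le k-2).$$
By (10), a small enough $c$ makes $(\gamma n/2)^{k-1}v_0/(bd^{k-1})\ge2$. Then $v_{k-1}\ge2d$, and hence $v_k\ge1$, for large $n$.

Up to factors polynomial in $n$, the number $v_i$ equals $b^{k-i}$ and $w_i$ equals $b^{k-i-i/k}$. As $b$ is exponential in $n$, the $v_i$ strictly decrease, $w_0=v_0$, and $v_i>w_i>v_{i+1}$ for $1\le i\le k-2$. Also $v_1\le v_0/\sqrt b$. Let $Z$ consist of all these numbers, and put
$$\eta=b^{-1/(2k)},\qquad\kappa=2^{-4\gamma n-1}.$$

The ratios $w_{i+1}/w_i$ (for $0\le i\le k-3$) and $v_{i+2}/w_i$ (for $0\le i\le k-2$) are at most $b^{-1-1/k}n^{O(1)}$. Since $d\le b$, condition (6) shows that $1-\eta$ is admissible for the pairs $(w_i,w_{i+1})$ and $(w_i,v_{i+2})$. Moreover $b\le v_0/2$, $d\le v_{k-1}/2$ and $v_{i+1}\le v_i/4$. So (7) shows that $\kappa$ is admissible for every pair $(v_i,v_{i+1})$.

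Applying (9) along the $w_i$ gives
$$a(w_i)\ge(i+1)p-i\eta\qquad(0\le i\le k-2).$$
Write $\Delta_i=a(v_i)-ip$. Applying (9) to $(v_0,v_1)$ gives $\Delta_1\ge\kappa p$. For $1\le i\le k-1$, apply (8) with $v=w_{i-1}$, $v'=v_i$ and $w=v_{i+1}$:
$$
\begin{aligned}
a(v_{i+1})&\ge p+(1-\eta)\,a(w_{i-1})+\kappa\big(a(v_i)-a(w_{i-1})\big)\\
&\ge p-\eta+(1-\kappa)\,a(w_{i-1})+\kappa\,a(v_i)\\
&\ge(i+1)p+\kappa\Delta_i-k\eta .
\end{aligned}
$$
Thus $\Delta_{i+1}\ge\kappa\Delta_i-k\eta$, and so $\Delta_k\ge\kappa^kp-k^2\eta$. Now $\kappa^k=2^{-k}\,2^{-2n/(5k^2)}$, while $\eta\le2^{-n/(2k^2)}$ for large $n$. Hence $\Delta_k>0$ for large $n$. This says that $a(v_k)>kp=1$, a contradiction.

The last assertion of the theorem follows with Theorem 1. ∎

Theorem 2 answers the question posed in the introduction. Two further results follow from Lemma 3 with much simpler strategies for Spoiler.

**Theorem 3.** Consider the least $L$ for which some community of $K$ thinkers has, on every listing of every $f$ with $\ell(f)\le n$, at least one member which succeeds within $L$. This $L$ is $\Theta(n+2^n/K)$, with constants independent of $K$.

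**Proof.** For the upper bound, divide the set $P$ of Theorem 1 into at most $K$ intervals of at most $\lceil N/K\rceil$ programs. Assign to each interval a thinker which guesses the amalgam of its members in $U^s$. These guesses have length $O(n+N/K)$, and some interval contains a program for $f$.

For the lower bound, suppose that $Kb<|S|$. Then Spoiler can keep the score at zero by deleting each set as it is named, and by Lemma 3 there is a listing on which no thinker succeeds within $L$. Hence $K(L+2)\ge2^{n-c_0-2}$. Also $L\ge n-O(1)$, because $2^{n-O(1)}$ different total constant functions have programs of length at most $n$. ∎

**Theorem 4.** There are no infinite sequence of thinkers and number-theoretic functions $\omega,\lambda$ such that, on every listing of every programmable $f$, all but at most $\omega(\ell(f))$ of the thinkers succeed within $\lambda(\ell(f))$. Neither the sequence nor the functions are assumed recursive.

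**Proof.** Suppose otherwise. The functions may be taken nondecreasing. Let $L=\lambda(c_0)$, and choose $n\ge c_0$ so large that $|I|\ge400$ and $|I|/4>b2^b$. Apply Lemma 3 to the first $K=2\omega(n)+1$ thinkers and the following strategy. Spoiler leaves $S$ unchanged during the first $\omega(n)$ moves. If another move is made, he deletes the union of $\mathcal W$, which leaves a nonempty set, and he makes no further change.

If the resulting play has at most $\omega(n)$ moves, then $C=S$ contains the empty string, so $\ell(f)\le c_0$. At most $\omega(n)$ of the $K$ thinkers succeed within $\lambda(c_0)$, and so more than $\omega(n)$ fail to succeed within $\lambda(\ell(f))$.

If the play is longer, more than $\omega(n)$ thinkers settle on live programs. By (iii), none of these is a program for $f$.

In both cases $\ell(f)\le n$, so there are more than $\omega(\ell(f))$ exceptions. ∎

Note that either bound alone is attainable. Schubert's community has $\lambda(\ell)=\ell$, with finitely many exceptions. If instead $T_i$ amalgamates the unrefuted programs of length at most $i$, then at most $\ell(f)$ thinkers fail to find a program for $f$, but no common bound on length is provided.

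## 4. REMARKS ON FINITE AND EXPANDING COMMUNITIES

The difficulty measured here does not come from a shortage of data. In Lemma 3 a program for $f$ can be computed from $e$, so the proof is unchanged if every thinker is handed that program at the outset. The lower bounds therefore apply also to the problem of shortening a known program in the limit, when the new program must extend the old one.

Nor does the difficulty come from the way programs are written. The only property of $Q$ used in Lemmas 2 to 4 is that it has fewer than $2^{L+1}$ members. For example, a single thinker which identifies every $f$ with $\ell(f)\le n$ must use $2^{\Omega(2^n)}$ different final programs, although fewer than $2^{n+1}$ programs suffice for all these functions.

The equivalence of Pitt and Smith [10] suggests that a community in which half the members succeed is no better than a pair of thinkers of whom one succeeds. For the lengths of programs for partial functions this is false. By Theorem 3 the pair needs length of order $2^n$, whereas by Theorem 1 the larger community needs only $O(n2^{n/2})$. Nevertheless the thresholds $1/2,1/3,\dots$ of their theory remain, as exactly the points at which the exponent changes.

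Finally, the unlimited growth of Schubert's community is essential to its economy. On each listing, the proportion of its first $K$ members which settle on a minimal program tends to 1 as $K$ grows. Yet for fixed $p>0$ and large $n$, no finite community of any design can guarantee that a proportion $p$ will settle on correct programs shorter than $cB_p(n)$, which is exponential in $n$.
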